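# On Group-Blind Feature Imputation That Makes All Bounded-Depth Models Fair in Sparse Block Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for fair graph feature imputation control the gap between group means and require every node's group. We ask when an imputer that is told no one's group can keep the known values and fill in the rest so that *all* models of bounded depth satisfy statistical parity at once. We work in the large-graph limit of sparse block models with any number of groups, equal expected degrees and one homophily parameter. Features are finite-valued and depend on the graph only through group membership.

In the regular block model above the Kesten–Stigum threshold, we construct such an imputer whenever the rate of known features is below a positive constant. In the standard block model, our imputer overwrites a fraction of the known values that, as this rate tends to zero, is exponentially small in the degree. Below the threshold, in the same limit, local imputers must overwrite as much as if there were no graph. For two equal groups, this bound holds for all group-blind imputers. Finally, once the signal-to-noise ratio exceeds a constant times the logarithm of the degree, our imputer matches the best group-aware imputer that keeps the known values. It does so in both admissible known rates and reconstruction error, up to exponentially small terms.

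## 1 Introduction

Node features in human networks are often unknown, and they are commonly imputed before a graph neural network (GNN) is trained [2]. Subramonian, Chang and Sun [1] showed that this step can pull the features of different groups apart. They measured the effect by the gap between group means, which they call the discrimination risk, and gave a projection that keeps this gap small. Their aim was to protect whichever model is trained afterwards. In their experiments, however, nonlinear models still recovered group membership, and on one credit network the projection appeared to make a graph convolutional network less fair. They also list known group membership and the restriction to two groups as limitations.

To see the difficulty, consider a lending network with two equal groups. Each client has ten contacts on average, and three quarters of contacts are within a group. Sixty percent of one group own a home, against forty percent of the other, and ownership is recorded for a fraction $q$ of clients. If we fill each blank with "no", the group means differ by only $0.2q$. Yet a sufficiently deep model can pool this weak signal and reach a parity gap above $0.19$, however small $q$ is (Proposition 2). Shrinking the signal therefore does not help. Cancelling it seems to require each client's group, which a sparse graph reveals only with a constant error rate.

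We show that exact cancellation is nevertheless possible. We measure unfairness by the **neighborhood discrimination risk**, the largest parity gap of any model of a given depth. Our setting is the large-graph limit of the block models in Section 4, with degree $d$ and signal-to-noise ratio $\lambda$. Features are finite-valued and independent given the groups, and downstream models see only the graph and the imputed features.

Our main result is a **group-blind imputer** whose risk vanishes at every fixed depth when $\lambda>1$ (Theorem 2). On the regular model it keeps every known value, provided the known rate is below a constant. In the lending network it overwrites fewer than $0.3\%$ of the known values once $q$ is small.

The condition on $\lambda$ is sharp for local imputers, and for all group-blind imputers when there are two equal groups. If $\lambda<1$ and $q\to0$, fairness at depth one already requires as much overwriting as it does on tabular data (Theorem 1). If instead $\lambda\ge C\log(d+2)$, the known rate need not be small. Among imputers that keep the known values, ignorance of the groups then costs only $e^{-c\lambda}$ in known rate and in reconstruction error, with a further $e^{-c\lambda}$ of overwriting on the standard model (Theorem 3).

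## 2 Related work

**Fairness of feature imputation** For tabular data, [3, 4] show that imputing before classifying can limit the attainable fairness and accuracy. For graphs, [1] constrains group means, and FairAC [5] completes attributes adversarially using sensitive labels. FairProp [6] bounds the parity gap of its own prediction layer through the means and covariances of its representations. To our knowledge, no earlier graph imputer guarantees parity for all models of bounded depth without using node-level demographics.

**Fairness without demographics** Zhou and Marecek [7] equalize tabular feature distributions with a single group-blind transport, and Divol and Gaucher [8] study optimal group-blind prediction. The equalizing channels of Section 4 are of this kind and serve as our baseline. Liu et al. [9] use homophily to define fairness measures without group labels. Data releases that are independent of each secret separately, but not of all secrets jointly, are studied in [10].

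**Inference on trees** The threshold $\lambda=1$ and the linear estimator behind our messages are due to Kesten and Stigum [11]. See [12, 13] for reconstruction on trees, and [14, 15, 16] for block models. Hopkins and Li [17] study adversaries who hide the root of a tree, but their adversaries see the true leaf labels. We also borrow Laplace noise from differential privacy [18], the Bethe Hessian from spectral clustering [19], and the use of three independent views of a hidden variable from latent class analysis [20, 21]. The new ingredient is a group estimate that stays unbiased given the messages in both directions on any one edge.

## 3 Neighborhood discrimination risk and model unfairness

Let $G$ be a graph on $n$ nodes. Node $v$ has a group $g_v\in[k]$ and an imputed feature $Y_v$.

**Definition 1 (Neighborhood Discrimination Risk)** For each group $s$, let $\mathcal L_{r,s}$ be the empirical distribution, over nodes $v$ in that group, of the isomorphism class of the radius-$r$ ball around $v$ with its features $Y$. The risk at depth $r$ is
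$$\mathcal R_r=\max_{s,s'}d_{TV}(\mathcal L_{r,s},\mathcal L_{r,s'}).$$

Equivalently, $\mathcal R_r$ is the largest difference in acceptance rates between two groups over all classifiers with receptive field $r$. It covers GNNs of any width, including those trained on the same graph with the aim of discriminating.

Equal means do not control this risk. Recall that $\epsilon$-fair Feature Propagation [1] minimizes $Y^T\Delta Y$, where $\Delta$ is the normalized Laplacian. It fixes the known values and requires the means of two groups $Q$ and $R$ to differ by at most $\epsilon$.

**Proposition 1** On any graph, suppose the mean constraint is binding, in the sense that the minimizer $Y$ is not a minimizer without it. Then the sign of $(\Delta Y)_v$ separates the imputed nodes exactly by group. Thresholding $\Delta Y$ at zero, with the appropriate sign, has parity gap at least $1-q_Q-q_R$, where $q_Q$ and $q_R$ are the fractions of known values in the two groups.

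The proof is in Section A.1. The correction thus writes each imputed node's group into the data, where one graph convolution can read it.

## 4 Overview of group-blind feature imputation

The groups $g_v$ are independent, with a law $\pi$ of full support on $[k]$. Fix a homophily parameter $\theta$ such that all the weights
$$B(s,s')=1-\theta+\theta\,\mathbf 1\{s=s'\}/\pi_s$$
are positive. This forces $|\theta|<1$. We consider two graph models.

- In the **standard block model**, each edge $uv$ is present independently with probability $dB(g_u,g_v)/n$. We set $b=d$.
- In the **regular block model**, each node has $d\ge3$ half-edges. Each half-edge of $v$ independently requests group $s$ with probability $\pi_sB(g_v,s)$. We take a uniform maximal matching in which matched half-edges request each other's groups, and drop the $o(n)$ unmatched ones. We set $b=d-1$.

The signal-to-noise ratio is $\lambda=b\theta^2$. All parameters stay fixed as $n\to\infty$, and $o$ denotes a uniformly random node.

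Node $v$ has a true feature $X_v$ in a finite set $\mathcal X$, whose elements may be vectors. We observe $O_v\in\{X_v,\bot\}$, where $\bot$ means unknown. Given the groups and the graph, the pairs $(X_v,O_v)$ are independent, with laws that depend only on $g_v$. Let $\rho_s$ be the law of $O_v$ in group $s$. We write $\rho_s(x)=q\mu_s(x)$ for $x\in\mathcal X$, where each $\mu_s$ is a nonzero measure of mass at most one. Thus $q$ bounds the known rate, and missingness may depend on both the group and the value.

**Definition 2 (Imputers)** An imputer outputs $Y\in\mathcal X^n$. It is

- **blind** if it uses only $G$, $O$, the model parameters and independent randomness;
- **local** if it is blind and $Y_v$ depends only on a ball of radius $o(\log n)$ around $v$, carrying $O$ and i.i.d. random marks on nodes and directed edges;
- **faithful** if $Y_v=O_v$ whenever $O_v\ne\bot$;
- **fair** if $\mathcal R_r\to0$ in probability for every fixed $r$.

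Its **overwrite rate** is $\mathbb P(Y_o\ne O_o\mid O_o\ne\bot)$.

A channel $\kappa$ from $\mathcal X\cup\{\bot\}$ to $\mathcal X$ is **equalizing** if its output law $\rho_s\kappa$ is the same for all $s$. Applying such a channel independently at each node gives a fair imputer that ignores the graph. The least overwrite rate of an equalizing channel is the **tabular price** $\omega_0$.

The price does not depend on $q$, because $\rho_s-\rho_{s'}$ is proportional to $q$. A faithful equalizing channel makes each $\mu_s-\mu_{s'}$ a multiple of $\kappa(\cdot\mid\bot)$. Hence $\omega_0>0$ whenever one of these differences takes both signs, as in the lending example.

## 5 Discrimination risk of group-blind feature imputation

We first record three obstacles to fair blind imputation.

**Proposition 2** In either graph model:

(a) Let $\lambda>1$, and apply a non-equalizing channel independently at each node. Then, for every $q>0$,
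$$\lim_{r\to\infty}\lim_{n\to\infty}\mathcal R_r\ \ge\ \tfrac12(1-1/\lambda)\sqrt{\min_s\pi_s},$$
where the inner limit is in probability.

(b) If $\omega_0>0$, no faithful blind imputer makes $Y_o$ asymptotically independent of $g_o$ given the groups of the neighbors of $o$.

(c) In the standard model, every blind imputer with $\mathcal R_1\to0$ has asymptotic overwrite rate at least $\omega_0e^{-d}$.

The proof is in Section A.8. Part (a) is the Kesten–Stigum argument. Part (b) rules out the usual route to fair representations, which is to make them independent of the whole vector of groups.

Below the threshold, the graph cannot be used to remove the group signal.

**Theorem 1 (Below the Threshold)** In either graph model, let $\lambda<1$ and fix all parameters except $q$. There is a function $\delta(q)$, tending to $0$ as $q\to0$, such that every local imputer with $\mathcal R_1\to0$ in probability satisfies
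$$\liminf_{n\to\infty}\mathbb P(Y_o\ne O_o\mid O_o\ne\bot)\ge\omega_0-\delta(q).$$
If $k=2$ and $\pi=(\frac12,\frac12)$, this holds for every blind imputer.

The proof is in Section A.9. When $\omega_0>0$ and $q$ is small, none of these imputers can be both faithful and fair.

## 6 Fair group-blind feature imputation

We describe our imputer on the infinite tree that approximates the graph. On the graph itself we use a local approximation of slowly growing radius.

**Noisy propagation** For each group $j$, nodes exchange messages that satisfy
$$M^j_{v\to w}=h_j\Big(\frac1{b\theta}\sum_{u\sim v,\ u\ne w}M^j_{u\to v}\Big)+Z^j_{v\to w}.\tag{1}$$
Here $h_j$ is bounded and increasing, and the $Z^j_{v\to w}$ are independent standard Laplace variables. When $\lambda>1$, there is an informative solution that can be computed from the known features.

**Three-way voting** Node $v$ uses three disjoint sets of neighbors to form three unbiased estimates of the indicator vector $e_{g_v}\in\mathbb R^k$. It combines them by the majority polynomial and corrects for the messages it sends. The result is a bounded vector $\psi_v$ with
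$$\mathbb E[\psi_v\mid g_v,M_{w\to v},M_{v\to w}]=e_{g_v}\qquad\text{for every neighbor }w.\tag{2}$$

**Sampling** Choose a target law $\nu$ with $\nu\ge\rho_s$ on $\mathcal X$ for all $s$. A group-aware imputer could fill the blanks of group $s$ from $A_s=(\nu-\rho_s)/\rho_s(\bot)$. We instead fill the blank at $v$ from
$$\nu+\sum_s\psi_v^s\,(A_s-\nu).\tag{3}$$
At nodes where we cannot guarantee that (3) is nonnegative, we use an optimal equalizing channel.

The estimate $\psi_v$ may often be wrong. Property (2) makes its errors cancel from every joint statistic of the imputed features.

**Theorem 2 (Above the Threshold)** Let $\lambda>1$.

(a) In the regular model, there is $q_0=q_0(d,\theta,\pi)>0$ with the following property. For every $q\le q_0$ and all $\mathcal X$ and $(\mu_s)$, some local imputer is faithful and fair.

(b) In the standard model, there is a fair local imputer for every $q$. Its limiting overwrite rate tends, as $q\to0$, to
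$$\omega_0\,\mathbb P\big(\mathrm{Poisson}(dp)\le2\big),$$
where $p$ is the survival probability of a Poisson($d$) branching process.

The proof is in Sections A.2–A.6. The rate in (b) is $\omega_0e^{-d+o(d)}$ for large $d$, which matches Proposition 2(c) in the exponent.

We now turn to reconstruction error. Fix a loss $\ell:\mathcal X^2\to[0,1]$ with $\ell(x,x)=0$, and define
$$\mathrm{Err}(\nu)=\sum_s\pi_s\sum_{y\in\mathcal X}\big(\nu(y)-\rho_s(y)\big)\,\mathbb E[\ell(X_o,y)\mid g_o=s,\,O_o=\bot].$$
Put $\gamma=1-\sum_{x\in\mathcal X}\max_s\rho_s(x)$. When $\gamma\ge0$, let $\mathrm{Err}^*$ be the minimum of $\mathrm{Err}(\nu)$ over laws $\nu\ge\max_s\rho_s$ on $\mathcal X$.

**Theorem 3 (Matching Group-Aware Imputation)** In either graph model:

(a) A faithful imputer with $\mathcal R_0\to0$, even one that sees all the groups, exists only if $\gamma\ge0$. It satisfies $\liminf_n\mathbb E\ell(X_o,Y_o)\ge\mathrm{Err}^*$.

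(b) There are $c,C>0$, depending only on $\pi$, such that the following holds. If $\lambda\ge C\log(d+2)$ and $\gamma\ge\varepsilon:=e^{-c\lambda}$, then some fair local imputer satisfies
$$\lim_n\mathbb E\ell(X_o,Y_o)\le\mathrm{Err}^*+2\varepsilon.$$
It is faithful in the regular model, and has limiting overwrite rate at most $\varepsilon$ in the standard model.

The proof is in Section A.7. The condition on $\gamma$ holds whenever the groups' known rates sum to at most $1-\varepsilon$. With two groups, it is enough that slightly more than half of each group's features are unknown.

## 7 Discussion

**Q1. Does the imputer need demographic statistics?** Theorems 2 and 3 use the group-level laws $\rho_s$. These can be learned from the unlabeled network.

**Corollary 1** Fix the graph model, $d$, $k$ and $\mathcal X$. Let $\Theta$ be a compact set of parameters $(\theta,\pi,\rho)$ with pairwise distinct $\rho_s$. Suppose that at each point of $\Theta$, Theorem 2 or 3 gives a fair imputer with limiting overwrite rate at most $\omega$. Then a single blind imputer, told only $\Theta$, is fair with asymptotic overwrite rate at most $\omega$ at every point of $\Theta$. In the regular model it is faithful.

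The proof is in Section A.10.

**Q2. Which models does the guarantee leave out?** It does not cover models that receive the missingness mask or some nodes' groups as inputs. Nor does it cover depth of order $\log n$, at which groups can be detected from the edges alone when $\lambda>1$ [16].

## 8 Conclusion

In the block models studied here, homophily amplifies small group differences, but it also lets an imputer cancel them without seeing any node's group. For local imputers and sparsely known features, this becomes possible at the Kesten–Stigum threshold.

Our results are asymptotic, and we report no experiments. The case $\lambda=1$ is open, as is the largest admissible $q$ near the threshold. Our graphs carry no information about features beyond group membership, and preserving other graph-borne signal would be a valuable extension. Finally, the imputer computes noisy internal estimates of group membership. These should not be released, and statistical parity alone does not make an application acceptable.

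## A Proofs

### A.1 Proof of Proposition 1

The constraints are linear, so there is a Lagrange multiplier $a$ with $(\Delta Y)_v=a/|Q|$ at imputed nodes of $Q$ and $(\Delta Y)_v=-a/|R|$ at imputed nodes of $R$. If $a=0$, convexity makes $Y$ a minimizer without the mean constraint. Hence $a\ne0$. The rule $\mathbf 1\{a(\Delta Y)_v>0\}$ accepts at least a fraction $1-q_Q$ of $Q$ and at most a fraction $q_R$ of $R$. ∎

### A.2 Reduction to the tree

Let $T$ be the Poisson($d$) Galton–Watson tree or the $d$-regular tree, according to the model, with root $o$. Draw $g_o\sim\pi$. A child of a node in group $s$ has group $s'$ with probability $\pi_{s'}B(s,s')=\theta\mathbf 1\{s=s'\}+(1-\theta)\pi_{s'}$. Features are drawn as in Section 4.

This kernel multiplies every $\pi$-centered function by $\theta$. It is also lumpable: merging groups gives a chain of the same form, whose law depends on the starting group only through its merged class.

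**Lemma 1** (i) For $t=o(\log n)$, the radius-$t$ balls around two independent uniform nodes, with their groups and features, are within $o(1)$ in total variation of two independent balls of $T$.

(ii) Fix $t$. Condition on $G$, $O$, $o$ and all groups at distance at least $t$ from $o$. The law of the remaining groups differs by $o(1)$ in total variation, in probability, from the law given by the same conditioning on $T$.

*Proof.* Part (i) is the usual exploration coupling [14, 16]. With high probability the exploration meets $n^{o(1)}$ nodes. All group and request counts are within $n^{1/2+o(1)}$ of their means, so each step differs from the tree law by $n^{-1/2+o(1)}$.

For (ii), we must show that the conditional weights are asymptotically proportional to
$$\prod_v\pi_{g_v}\rho_{g_v}(O_v)\prod_{uv\in G}B(g_u,g_v).$$
In the standard model, the only other factors come from non-edges. At each $v$ their product tends to $e^{-d}$ whatever $g_v$ is, because $\sum_s\pi_sB(g_v,s)=1$.

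In the regular model, condition also on the matching and on the requests of unmatched half-edges. With high probability none of these half-edges lies in the ball. The two requests along an edge of type $\{s,s'\}$ have probability $\pi_s\pi_{s'}B(s,s')^2$. Each additional edge of that type multiplies the number of maximal matchings by $(1+o(1))nd\pi_s\pi_{s'}B(s,s')$. The net weight of the edge is therefore $(1+o(1))B(s,s')/(nd)$. ∎

As a local limit, the marked tree is unimodular. Hence a property that holds almost surely at the root holds almost surely at every node [22, Lemma 2.3].

A *tree rule* computes $Y_v$ as a measurable, isomorphism-invariant function of $(T,O)$ and i.i.d. marks, rooted at $v$.

**Lemma 2** If a tree rule makes $g_o$ independent of $(T,Y)$, then some fair local imputer has the same limiting law of $(X_o,O_o,Y_o)$. It is faithful if the rule is.

*Proof.* Let $Y_o^t$ be the most likely value of $Y_o$ given the radius-$t$ ball with its observations and marks. For a faithful rule, set $Y^t_o=O_o$ whenever $O_o\ne\bot$. On other inputs that cannot occur on $T$, define it arbitrarily.

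By martingale convergence, almost surely $Y_o^t=Y_o$ for all large $t$, and the same then holds at every node. For fixed $r$ and $t$, Lemma 1(i) and Chebyshev's inequality show that $\mathcal R_r$, computed for $Y^t$, converges in probability to its analogue on $T$. That analogue tends to $0$ as $t\to\infty$. Now let $t=t_n\to\infty$ slowly enough. ∎

In Sections A.3–A.7 we merge groups that have the same $\rho_s$. By lumpability, independence from the merged group implies independence from the original group. There are finitely many ways to merge, so constants can be chosen uniformly over them. If only one group remains, take $\psi_v=1$ everywhere. We may thus assume that $k\ge2$ and that the $\rho_s$ are distinct.

### A.3 Construction of the messages

Let $\sigma^j_v=(\mathbf 1\{g_v=j\}-\pi_j)/\sqrt{\pi_j(1-\pi_j)}$. Let $T_{v\to w}$ be the component of $v$ after the edge $vw$ is deleted.

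**Lemma 3** Let $\lambda>1$. There are increasing functions $h_j$, bounded by a constant $\Lambda$ that depends only on $\pi$ and $\min(\lambda,2)$, and a solution of (1) with the following properties.

(a) $M^j_{v\to w}$ is a function of $T_{v\to w}$, of $\sigma^j$ on this tree, and of $Z^j$ on $v\to w$ and the edges directed toward it. This function does not depend on $\rho$. Almost surely, the message also equals such a function with $O$ in place of $\sigma^j$.

(b) For a child $u$ of the root, averaging over its subtree, $\mathbb E[M^j_{u\to o}\mid g_u]=\sigma_u^j$.

(c) Almost surely, if $T_{u\to v}$ is infinite, then
$$\mathbb P(M^j_{u\to v}>0\mid g_u=j,T)>\mathbb P(M^j_{u\to v}>0\mid g_u\ne j,T).$$

*Proof.* Fix $j$ and omit it from the notation. We work in $L^2$ of a marked Galton–Watson tree whose offspring number $N$ is Poisson($d$) or $d-1$. Write $g,\sigma,O,Z$ for the variables at its root. For a function $M$ of this tree, let $SM$ be $(b\theta)^{-1}$ times the sum of $M$ over the children's subtrees.

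The subtrees are independent given $g$, and $\mathbb EN(N-1)\le b^2$. So if $\mathbb EM=0$, then
$$\mathbb E[SM\mid g]=\mathbb E[M\mid g],\qquad \|SM\|^2\le\|M\|^2/\lambda+\|\mathbb E[M\mid g]\|^2.\tag{4}$$

*Step 1: a linear message.* Call $\phi(g)$ estimable if it equals $\mathbb E[M\mid g]$ for some $M\in L^2$ that depends only on the tree and the observations. Choose a function $\xi$ whose means $m_s=\mathbb E[\xi(O)\mid g=s]$ are distinct. If $M$ estimates $\phi(g)$, then by conditional independence
$$\xi(O)\,\big(\mathbb EM+S(M-\mathbb EM)\big)\tag{5}$$
estimates $m_g\phi(g)$. Hence all polynomials in $m_g$ are estimable, and in particular some $M_0$ estimates $\sigma$.

By (4), $S$ is a contraction on the closed affine set $\{M:\mathbb E[M\mid g]=\sigma\}$. Its fixed point $W$ satisfies $\|W\|^2\le\lambda/(\lambda-1)$. It is the limit of both $S^t\sigma$ and $S^tM_0$, so it has both representations in (a).

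*Step 2: a bounded message with noise.* Call $M$ *ordered* if, given almost every tree, its law when $g=j$ stochastically dominates its law when $g\ne j$. For functions of the tree and its $\sigma$ and $Z$ variables, $S$ preserves this property. Indeed, changing the parent from $g\ne j$ to $g=j$ adds $\theta$ to the probability that a child is in group $j$, and $S$ divides by $\theta$. In particular, $W$ is ordered.

Put $\lambda_0=\min(\lambda,2)$ and $C_0^2=4\lambda_0/(\lambda_0-1)$. Let $\mathcal C$ consist of the ordered $M$ that have both representations in (a) and satisfy $\mathbb E[M\mid g]=\sigma$ and $\|M\|\le C_0$. This set is closed in $L^2$ and contains $W$. On it, (4) gives $\|SM\|^2\le C_0^2-3$.

Let $c_L(x)=L\tanh(x/L)$, and define
$$a(M)=\mathbb E[\sigma\,c_L(SM)],\qquad \Phi M=\frac{c_L(SM)-\mathbb Ec_L(SM)}{a(M)}+Z.$$
We have $\mathbb E[\sigma SM]=1$ and $|c_L'(x)-1|\le|x|/L$. By Cauchy–Schwarz, for $M,M'\in\mathcal C$,
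$$|a(M)-1|\le\frac{\|\sigma\|_\infty C_0^2}L,\qquad |a(M)-a(M')|\le\frac{2\|\sigma\|_\infty C_0}L\|M-M'\|.$$
Since $c_L$ is 1-Lipschitz and $\mathbb EZ^2=2$, it follows that
$$\|\Phi M\|^2\le\frac{C_0^2-3}{a(M)^2}+2,\qquad \|\Phi M-\Phi M'\|\le\big(\lambda_0^{-1/2}+O(1/L)\big)\|M-M'\|.$$

Take $L$ large in terms of $\pi$ and $\lambda_0$. Then $\Phi M$ is ordered and has both representations. It has $\mathbb E\Phi M=0$ and $\mathbb E[\sigma\Phi M]=1$, so $\mathbb E[\Phi M\mid g]=\sigma$ by lumpability. Thus $\Phi$ is a contraction of $\mathcal C$.

The fixed point $M=\lim_t\Phi^tW$ does not depend on $\rho$. It satisfies $M=h(SM)+Z$, with $h$ strictly increasing and $|h|\le4L$. Applying $M$ to every $T_{v\to w}$, as unimodularity permits, gives (1), (a) and (b).

*Step 3: infinite branches are informative.* Call a tree null if, given that tree, the two conditional laws of $M$ coincide. The laws are ordered, so this happens exactly when their means coincide. If some child's subtree is not null, the two laws of $SM$ are ordered and distinct. The same then holds for $h(SM)$, so the tree is not null.

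The probability $p_0$ of being null therefore satisfies $p_0\le\mathbb Ep_0^N$. By (b), $p_0<1$, so $p_0$ is at most the extinction probability. Finite trees are null by induction. Hence almost every infinite tree is not null. Since $x\mapsto\mathbb P(x+Z>0)$ is strictly increasing, (c) follows. ∎

### A.4 An estimate that no single edge can bias

Condition on $T$ and fix a node $v$ of degree $D_v$. Given $g_v$, its incoming message vectors are independent. Given also these messages, the outgoing vectors $M_{v\to w}$ are independent with densities $f(\cdot-F_w)$. Here $f$ is the density of $k$ independent Laplace variables, and $F_w\in[-\Lambda,\Lambda]^k$ is the noiseless term in (1).

Suppose we have three disjoint sets of neighbors, called blocks. Suppose also that $a_i\in\mathbb R^k$ is a bounded function of the messages from block $i$, with $\mathbb E[a_i\mid g_v]=e_{g_v}$. Define, coordinatewise,
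$$V=a_1a_2+a_1a_3+a_2a_3-2a_1a_2a_3.$$
With $x_i=a_i-e_{g_v}$, expansion gives
$$V-e_{g_v}=(1-2e_{g_v})(x_1x_2+x_1x_3+x_2x_3)-2x_1x_2x_3.\tag{6}$$
Every monomial involves at least two blocks, so
$$\mathbb E[V\mid g_v,M_{w\to v}]=e_{g_v}\qquad\text{for every neighbor }w.\tag{7}$$

To handle the outgoing messages, define
$$J_w(s,z,m)=\mathbb E\big[(V-e_s)f(m-F_w)\mid g_v=s,\ M_{w\to v}=z\big],$$
$$\phi_w=\frac{\sum_sV^s\,J_w(s,M_{w\to v},M_{v\to w})}{f(M_{v\to w}-F_w)},\qquad \psi_v=V-\sum_{w\sim v}\phi_w.$$
The vector $\psi_v$ depends only on $T$, the blocks and the messages at $v$.

**Lemma 4** The vector $\psi_v$ satisfies (2), and
$$\|\psi_v-V\|_1\le D_v\,e^{2k\Lambda}\,\sup\|V\|_1\cdot\sup_{w,s,z}\mathbb E\big[\|V-e_s\|_1\mid g_v=s,\ M_{w\to v}=z\big].$$

*Proof.* The bound holds because $f(m-F)/f(m-F')\le e^{2k\Lambda}$ for $F,F'\in[-\Lambda,\Lambda]^k$.

To prove (2), condition on $g_v=s$ and take a bounded test function $\zeta=\zeta(M_{w\to v},M_{v\to w})$. Put
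$$I_{s'}=\int J_w(s',M_{w\to v},m)\,\zeta(M_{w\to v},m)\,dm.$$
Integrating out $M_{v\to w}$ gives
$$\mathbb E[(V-e_s)\zeta]=\mathbb EI_s,\qquad \mathbb E[\phi_w\zeta]=\sum_{s'}\mathbb E[V^{s'}I_{s'}]=\mathbb EI_s,$$
where the last equality uses (7).

For $u\ne w$, (7) also gives $\int J_u(s',z,m)\,dm=0$ for all $s'$ and $z$. Integrating out $M_{v\to u}$ therefore gives $\mathbb E[\phi_u\zeta]=0$. Adding these identities, $\mathbb E[(\psi_v-e_s)\zeta]=0$. ∎

### A.5 Exact parity on the tree

Choose the blocks and a set of *good* nodes in an isomorphism-invariant way, using only $T$ and auxiliary marks. We require that at each good node, (3) is defined and nonnegative for all values of the messages. It then has total mass one.

A good node keeps its value if it is known, and otherwise samples from (3). Every other node applies an optimal equalizing channel, whose output law we call $\nu_0$. By Lemma 3(a), this is a tree rule. Its overwrite rate is $\omega_0\,\mathbb P(o\text{ is not good})$.

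**Lemma 5** Under this rule, $g_o$ is independent of $(T,Y)$.

*Proof.* Condition on $T$ and the auxiliary marks, which are independent of $g_o$. By Lemma 3(a), all messages are functions of the groups and the noise $Z$. Given these, the $Y_v$ are independent. The conditional law $\Psi_v$ of $Y_v$ is $\nu_0$ at a node that is not good. At a good node it is
$$\Psi_v(y)=\rho_{g_v}(y)+\rho_{g_v}(\bot)\Big(\nu(y)+\sum_s\psi_v^s\big(A_s(y)-\nu(y)\big)\Big).$$
Replacing $\psi_v$ by $e_{g_v}$ turns this expression into $\nu(y)$. Write $\nu_v=\nu$ at good nodes and $\nu_v=\nu_0$ elsewhere. It suffices to show that, for each finite connected set $\Gamma\ni o$,
$$\mathbb E\Big[\prod_{v\in\Gamma}\Psi_v(y_v)\ \Big|\ g_o\Big]=\prod_{v\in\Gamma}\nu_v(y_v).\tag{8}$$

For $\Gamma=\{o\}$, this follows from (2). Otherwise let $v\ne o$ be a leaf of $\Gamma$, with neighbor $w\in\Gamma$. If $v$ is not good, its factor is already constant, so assume it is good.

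Let $\mathcal D_v$ consist of the groups in $T_{v\to w}$ and the noise on all edges whose tail lies in that tree. Define $\mathcal D_w$ likewise on the other side. These two collections are independent given $g_v$. The message $M_{v\to w}$ is a function of $\mathcal D_v$, the message $M_{w\to v}$ is a function of $\mathcal D_w$, and $\psi_v$ is a function of $(\mathcal D_v,M_{w\to v})$. Hence
$$\mathbb E[\psi_v\mid g_v,\mathcal D_w,M_{v\to w}]=\mathbb E[\psi_v\mid g_v,M_{w\to v},M_{v\to w}]=e_{g_v}.$$

By (1) and induction on the distance from $w$, every message sent by a node of $T_{w\to v}$ is a function of $(\mathcal D_w,M_{v\to w})$. So are $g_o$ and all the other factors in (8). We may therefore replace $\Psi_v(y_v)$ by $\nu(y_v)$. Induction on $|\Gamma|$ proves (8). ∎

### A.6 Proof of Theorem 2

Suppose $v$ has at least three neighbors $u$ with $T_{u\to v}$ infinite. Choose three of them at random as singleton blocks. For each chosen $u$ and each group $j$, let $p_1$ and $p_2$ be the probabilities that $M^j_{u\to v}>0$ given $T$, when $g_v=j$ and when $g_v\ne j$ respectively.

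By lumpability, $p_2$ is the same for all groups other than $j$. By Lemma 3(c), $p_1-p_2$ is $\theta$ times a positive number. Thus
$$a^j=\frac{\mathbf 1\{M^j_{u\to v}>0\}-p_2}{p_1-p_2}$$
is a bounded unbiased estimate of $\mathbf 1\{g_v=j\}$. Lemma 4 gives $\|\psi_v\|_1\le K_v$, where $1\le K_v<\infty$. The bound $K_v$ is determined by $T$ and the blocks, and does not depend on $q$.

Let $\nu$ be $\sum_s\mu_s$ normalized to mass one. Then $\mu_s\le k\nu$. For $q\le1/k$ we get
$$(1-kq)\nu\le A_s\le\nu/(1-q),$$
and so $|A_s-\nu|\le kq\nu$. Declare $v$ good if it has three infinite branches and $kqK_v\le1$. Then (3) is nonnegative at good nodes, and Lemmas 5 and 2 give a fair local imputer.

On the regular tree, $K_v$ is a constant $K$. Every node is good when $q\le q_0=1/(kK)$, which proves (a). On the Poisson tree, the number of infinite branches at the root is Poisson($dp$). As $q\to0$, the probability that the root is not good decreases to $\mathbb P(\mathrm{Poisson}(dp)\le2)$, which proves (b). ∎

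### A.7 Proof of Theorem 3

(a) Pass to a subsequence along which the law of $(g_o,X_o,O_o,Y_o)$ converges. Since $\mathcal R_0\to0$, the limiting law $\nu$ of $Y_o$ is the same in every group. By faithfulness,
$$\mathbb P(Y_o=y,\ O_o=\bot\mid g_o=s)\to\nu(y)-\rho_s(y).$$
Hence $\nu\ge\max_s\rho_s$ and $\gamma\ge0$. Given $g_o$ and $O_o=\bot$, the value $X_o$ is independent of the imputer's input. So the error tends to $\mathrm{Err}(\nu)\ge\mathrm{Err}^*$.

(b) All constants below depend only on $\pi$. Taking $C$ large ensures that $\lambda\ge2$ and that $d\ge\lambda$ is large.

*The target law.* Let $\nu^*$ attain $\mathrm{Err}^*$. Put $\nu'=(\nu^*-\max_s\rho_s)/\gamma$, which is a probability law, and let $\nu=(1+\varepsilon)\nu^*-\varepsilon\nu'$. Then $\nu\le2\nu^*$, $\mathrm{Err}(\nu)\le\mathrm{Err}^*+\varepsilon$, and
$$\nu-\max_s\rho_s=(\gamma-\varepsilon)\nu'+\varepsilon\nu^*\ge\varepsilon\nu^*.$$
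Since $\varepsilon\le\rho_s(\bot)\le1$, the laws $\nu,A_1,\dots,A_k$ all lie between $\varepsilon\nu^*$ and $2\nu^*/\varepsilon$. It follows that (3) is nonnegative whenever $\psi_v$ is within $\ell_1$-distance $\varepsilon^2/2$ of the set $\mathcal E=\{0,e_1,\dots,e_k\}$.

*The votes.* Split the neighbors of $v$ at random into three blocks whose sizes differ by at most one. Each block votes for the group $j$ that maximizes its average of $\theta^{-1}M^j_{u\to v}$. Let $\tau_v$ be the largest probability of a wrong vote given $T$ and the blocks, over the three blocks and all values of $g_v$.

Condition on $g_o$ and on a degree $D_o\in[d/2,2d]$, and average over the subtrees. The incoming messages are then i.i.d. with means $\theta\sigma_o^j$. Each coordinate is a variable bounded by $\Lambda$ plus Laplace noise. Also, $\sigma_o^j$ is a positive constant for $j=g_o$ and a negative constant otherwise. Bernstein's inequality gives, for some $c_1>0$,
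$$\mathbb E\big[\tau_o;\ d/2\le D_o\le2d\big]=O(e^{-c_1\lambda}).$$

Declare $v$ good if $d/2\le D_v\le2d$ and $\tau_v\le e^{-c_1\lambda/2}$. Put $c=\min(c_1/8,1/16)$. By Markov's inequality and Poisson tail bounds, for large $C$,
$$\mathbb P(o\text{ is not good})\le O(e^{-c_1\lambda/2})+2e^{-d/8}\le\varepsilon.$$
On the regular tree $\tau_v$ is deterministic, so every node is good.

*The estimate.* At a good node, let $\mathsf C_i$ be the matrix whose column $s$ is the law of the vote of block $i$ given $g_v=s$. Then $\mathsf C_i=I+O(\tau_v)$. The vector $a_i=\mathsf C_i^{-1}e_{\mathrm{vote}(i)}$ is unbiased for $e_{g_v}$ and lies within $O(\tau_v)$ of $e_{\mathrm{vote}(i)}$.

At most one group wins two of the three votes, so $V$ is always within $O(\tau_v)$ of $\mathcal E$. Moreover, $\mathbb E[\|x_i\|_1\mid g_v]=O(\tau_v)$. By (6), the last supremum in Lemma 4 is therefore $O(\tau_v)$. Hence the distance from $\psi_v$ to $\mathcal E$ is always $O(de^{-c_1\lambda/2})$, which is at most $\varepsilon^2/2$ for large $C$.

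Lemmas 5 and 2 now give fairness and the claims about overwriting. At a good node, the messages are independent of $(X_v,O_v)$ given $g_v$. By (2), a blank is thus filled with law $A_{g_v}$, independently of $X_v$. The error is at most $\mathrm{Err}(\nu)+\mathbb P(o\text{ is not good})\le\mathrm{Err}^*+2\varepsilon$. ∎

### A.8 Proof of Proposition 2

(a) The channel is not equalizing, so some function of $Y_v$ has conditional mean $\sigma(g_v)$, where $\sigma$ has mean zero and variance one. Iterating $S$ on this function, (4) gives a function $W$ of $(T,Y)$ with $\mathbb E[W\sigma(g_o)]=1$ and $\|W\|^2\le\lambda/(\lambda-1)$. In the regular model, we average over the choice of $d-1$ children of the root.

By Cauchy–Schwarz, $x=\mathbb E[\sigma(g_o)\mid T,Y]$ satisfies $\mathbb Ex^2\ge1-1/\lambda$. By Lemma 1(i), the double limit $\mathcal R_\infty$ in the statement is the largest total variation distance between two group-conditional laws of $(T,Y)$. Hence
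$$\mathbb Ex^2=\sum_s\pi_s\sigma(s)\,\mathbb E[x\mid g_o=s]\le2\|\sigma\|_\infty\mathcal R_\infty.$$
Finally, $\|\sigma\|_\infty\le(\min_s\pi_s)^{-1/2}$.

(b), (c) Let $\partial$ be the multiset of groups of the neighbors of $o$, and take a subsequential limit of $(g_o,O_o,\partial,Y_o)$. By Lemma 1(ii) with $t=1$, the variables $Y_o$ and $g_o$ are independent given $(O_o,\partial)$. Also, $O_o$ and $\partial$ are independent given $g_o$. So the law of $Y_o$ given $g_o=s$ and $\partial$ is $\rho_s\kappa_\partial$, where $\kappa_\partial$ is the conditional law of $Y_o$ given $(O_o,\partial)$.

Conditional independence of $Y_o$ and $g_o$ would make $\kappa_\partial$ equalizing. This is impossible for a faithful imputer when $\omega_0>0$, which proves (b). In the standard model, $\partial$ is empty with probability $e^{-d}$ in every group. So $\mathcal R_1\to0$ forces $\kappa_\emptyset$ to be equalizing, which proves (c). ∎

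### A.9 Proof of Theorem 1

Constants $C$ may depend on all parameters except $q$, and do not depend on the imputer.

Consider the Galton–Watson tree of Section A.3. Its *free data* of depth $t$ are the tree and the observations down to level $t$. Its *pinned data* also include the groups at level $t$. We use pinned data only when there are two equal groups. For either kind of data, define
$$x^{(t)}(s)=\mathbb P(g=s\mid\text{data})/\pi_s-1,\qquad \chi_t=\mathbb E|x^{(t)}|^2,$$
where $|\cdot|$ is the norm of $L^2(\pi)$. Let $x_0$ be the corresponding vector given only the root's observation, and let $\alpha=\mathbb E|x_0|^2$. All these vectors are bounded, and both $\mathbb E|x_0|$ and $\alpha$ are at most $Cq$.

*Step 1: an expansion.* Suppose the root, indexed by $0$, has $m$ children. Let $x_1,\dots,x_m$ be their vectors, computed from their own subtrees. Let $\hat{\mathbb E}$ denote expectation when the root's observation and the children's data are independent, each with its true marginal law. For a function $\zeta$ of the groups $g_0,\dots,g_m$, put
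$$N[\zeta]=\sum_{I\subseteq\{0,\dots,m\}}\Big\langle\zeta\prod_{i\in I}x_i(g_i)\Big\rangle,$$
where $\langle\cdot\rangle$ averages over the prior law of these groups.

By Bayes' rule, the true law of the data has density $N[1]$ with respect to the product law, and $\mathbb E[\zeta\mid\text{data}]=N[\zeta]/N[1]$. Under $\hat{\mathbb E}$ the $x_i$ are independent and centered, so the terms for different $I$ are orthogonal. Each term is at most $\|\zeta\|_\infty C^{m+1}\prod_{i\in I}|x_i|$ in absolute value. The difference $N[1]-1$ contains only terms with $|I|\ge2$. Since $m$ has all exponential moments, summing over $I$ and averaging over $m$ costs only a constant factor.

Write $y=N[1]\,x^{(t+1)}$, so that $y(s)=N[\mathbf 1\{g_0=s\}/\pi_s-1]$. This has no constant term, and its linear part is $x_0+\theta\sum_{i\ge1}x_i$. We have
$$\chi_{t+1}=\hat{\mathbb E}|y|^2+\hat{\mathbb E}\big[(y,x^{(t+1)})_\pi\,(1-N[1])\big].$$
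Orthogonality and Cauchy–Schwarz now give
$$|\chi_{t+1}-\alpha-\lambda\chi_t|\le C(\alpha+\chi_t)^{3/2}.\tag{9}$$

*Step 2: the posterior is small.* For free data, $\chi_0=\alpha$. For small $q$, induction in (9) gives $\chi_t\le2\alpha/(1-\lambda)$ for all $t$.

For pinned data we use an information bound in the manner of [12]. With two equal groups, the mutual information between $g$ and the data is $I_t=\mathbb E\varphi(|x^{(t)}|)$, where
$$\varphi(z)=\sum_{i\ge1}\frac{z^{2i}}{2i(2i-1)}.$$
We have $z^2/2\le\varphi(z)\le z^2$ and $\varphi(\theta z)\le\theta^2\varphi(z)$. Mutual information is subadditive over conditionally independent observations, so $I_{t+1}\le\alpha+\lambda I_t$. Thus $\limsup_t\chi_t\le2\alpha/(1-\lambda)$ here too.

Feeding these bounds back into (9) gives, in both cases,
$$\limsup_t\chi_t\le\frac\alpha{1-\lambda}+Cq^{3/2},\qquad \chi_l^{\rm free}\ge\frac{\alpha(1-\lambda^{l+1})}{1-\lambda}-Cq^{3/2}.$$
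For $t>l$, the vector $x^{(l)}_{\rm free}$ is a conditional expectation of $x^{(t)}$. Their mean squared distance is therefore $\chi_t-\chi_l^{\rm free}$. Also $\mathbb E|x^{(l)}_{\rm free}|\le C_lq$, because the tree's shape is independent of $g$, and the chance that any value is known within depth $l$ is $O_l(q)$. Hence
$$\beta:=\limsup_t\mathbb E|x^{(t)}|\le C_lq+C\big(q\lambda^{l+1}+q^{3/2}\big)^{1/2}.$$
Letting $q\to0$ and then $l\to\infty$ shows that $\beta=o(\sqrt q)$.

*Step 3: a statistic that isolates one observation.* Let $\sigma$ be a $\pi$-centered function on $[k]$. Define the Bethe Hessian $H$ and the vector $\eta$ by
$$(Hz)_v=\frac{\big(1+(D_v-1)\theta^2\big)z_v-\theta\sum_{u\sim v}z_u}{1-\theta^2},\qquad \eta=H\,\sigma(g).$$
On the tree, $\langle\sigma(g_u)x(g_v)\rangle=\theta^{\mathrm{dist}(u,v)}(\sigma,x)_\pi$ for centered $x$. Substituting, we find that $\langle\eta_o\rangle=0$, that $\langle\eta_ox_i(g_i)\rangle=0$ for $i\ge1$, and that
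$$\langle\eta_ox_0(g_0)\rangle=\mathbb E[\sigma(g_o)\mid O_o]=:\bar\sigma.$$
So $N[\eta_o]-\bar\sigma$ contains only terms with $|I|\ge2$, as does $N[1]-1$. Bounding these terms in $L^1$ gives
$$\limsup_t\mathbb E\big|\mathbb E[\eta_o\mid\text{data}]-\bar\sigma\big|=\limsup_t\hat{\mathbb E}\big|N[\eta_o]-\bar\sigma N[1]\big|\le C(\beta+q)^2=o(q).$$

This estimate transfers to $G$, since $|\eta_o|\le C(1+D_o)$ is uniformly integrable. For a local imputer, we may assume that its radius tends to infinity, and we use free data and Lemma 1(i). For an arbitrary blind imputer and two equal groups, we use pinned data and Lemma 1(ii), and then let $t\to\infty$. In either case, for each $y\in\mathcal X$ and uniformly over the imputer,
$$\limsup_n\big|\mathbb E[(\eta_o-\bar\sigma)\mathbf 1\{Y_o=y\}]\big|=o(q).\tag{10}$$

*Step 4: using parity.* Since $H$ is symmetric,
$$\mathbb E[\eta_o\mathbf 1\{Y_o=y\}]=\mathbb E\big[\sigma(g_o)\,(H\mathbf 1_{Y=y})_o\big].$$
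The last factor is a function of the radius-one ball and is at most $C(1+D_o)$ in absolute value. After truncating the degree, $\mathcal R_1\to0$ shows that this expectation tends to zero.

Let $\kappa_n$ be the conditional law of $Y_o$ given $O_o$, and take $\sigma=\mathbf 1_s/\pi_s-\mathbf 1_{s'}/\pi_{s'}$. Then $\mathbb E[\bar\sigma\mathbf 1\{Y_o=y\}]=\big((\rho_s-\rho_{s'})\kappa_n\big)(y)$. By (10),
$$\limsup_n\big\|q^{-1}(\rho_s-\rho_{s'})\kappa_n\big\|_1\to0\qquad\text{as }q\to0,$$
uniformly over the imputer.

Neither $q^{-1}(\rho_s-\rho_{s'})$ nor the overwrite rate of a channel depends on $q$. The set of channels is compact, and every limit point as $n\to\infty$ and then $q\to0$ is equalizing. Such a limit has overwrite rate at least $\omega_0$. Since the imputer and $\kappa_n$ have the same overwrite rate, the theorem follows. ∎

### A.10 Proof of Corollary 1

We first show that the law of the observed radius-$2k$ ball determines the parameters up to relabeling. The covariance of $\xi(O_u)$ and $\xi(O_v)$ at distance $i\ge1$ is $\theta^i\,\mathrm{Var}(m_g)$, which determines $\theta$. Iterating (5), with an arbitrary $\xi$ at each step, then determines all moments of the random vector $\rho_g$ up to order $2k-1$. These moments determine a law with $k$ atoms.

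Lemma 1(i) holds uniformly on the compact set $\Theta$, and the law of a ball is continuous in the parameters. So fitting the empirical law of the observed balls by minimum distance estimates the parameters uniformly consistently, up to relabeling. Relabeling affects neither risk nor overwrite rate.

Fix an integer $m$. At each point of $\Theta$, the proof of Lemma 2 gives a rule of bounded radius whose depth-$m$ risk on $T$ is below $1/m$ and whose overwrite rate is below $\omega+1/m$. In the regular model this rule is faithful. Both strict inequalities persist in a neighborhood of the point.

Take a finite cover of $\Theta$ by such neighborhoods, with Lebesgue number $\delta_m$. Use a rule whose neighborhood contains the $\delta_m$-ball around the estimated parameter. With probability tending to one, this rule is valid at the true parameter. There are finitely many rules, so their empirical risks and overwrite rates converge simultaneously, uniformly on $\Theta$. Letting $m=m_n\to\infty$ slowly enough completes the proof. ∎
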